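# The Value of Embracing Spillover: Efficiency Bounds for Buffered Trials with Finite-Range Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial trial can avoid spillover with buffers, or admit it and estimate a distance kernel. We bound what the second strategy can gain for the effect of universal rollout. The setting is an additive planar model with a continuum of sources, an unknown isotropic kernel of known finite range, and Gaussian noise with a known spectrum that decreases at most polynomially. We prove a lower bound on mean squared error over all allocations, sampling plans and estimators. We then compare the best buffered trial with the best trial of any kind on large squares. Under de Wijs noise with independent measurement error, the ratio of their minimax risks tends to one: alternating stripes with a difference in means are optimal. The limiting ratio is at most 7/6 for conditional autoregressive noise and at most 3/2 for exponential covariance, at every lengthscale. Smooth noise reverses the conclusion. For a completely enumerated Matérn field of smoothness $\nu$, the largest ratio over lengthscales is of exact order $\nu+1$. With a nugget or several Matérn components, the upper bound holds up to a logarithmic factor.

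## 1 Introduction

### 1.1 Background

Bed nets, mosquito releases and similar interventions affect people at some distance from where they are delivered. A trial can respond in two ways. The 'fried egg' design measures outcomes only where all nearby locations share one assignment (Hayes and Moulton, 2009). Alternatively, the trial can allow mixed exposure and model it.

Watson et al. (2026) develop the second approach. They express causal estimands through a distance kernel, show that the level of the kernel must usually be fixed by an assumption called an anchor, and pose the choice of geometry as a $c$-optimal design problem. They expect the conventional trial to remain more accurate for the average treatment effect when spillover is modest. They leave open how much can be gained by better spatial designs, including restricted randomisation and the choice of sampling locations.

We bound that gain. The model-based trial is granted an exactly valid anchor, namely compact support of known radius, together with any allocation, any sampling plan and any estimator. We compare it with a trial that uses the same radius to place buffers.

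### 1.2 Efficiency in spatial experiments

Recent work on spatial interference mainly concerns rates. Leung (2022, 2025) chooses cluster sizes and exclusion zones under polynomially decaying interference. Faridani and Niehaus (2026) find the best rate over designs and linear estimators, and show that a linear outcome model does not improve it. Faridani and Leung (2026) obtain minimax rates for spaced treatment sites. Rates cannot separate the two strategies in our setting, because both achieve a spatial variance inversely proportional to area.

Results on constants address other problems. Zhu et al. (2025) choose clusters under spatial correlation by optimising a surrogate for the risk of a fixed estimator. Borusyak et al. (2026) optimise the design and a recentred estimator when the exposure weights are known. For circular blocks with nearest-neighbour interference, optimal designs for total effects are studied by Bailey and Druilhet (2004) and Zheng et al. (2017). Alternating treatments under serial correlation go back at least to Williams (1952), and Langton (1990) recommends guard rows over neighbour-balanced designs on the basis of simulations. We know of no earlier result that identifies an optimal design among all planar geometries for an unknown kernel, or that determines how the cost of buffers depends on the smoothness of the noise.

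### 1.3 Outline

We show that the value of modelling spillover is governed by the smoothness of the background variation. Section 2 sets up the comparison. Section 3 gives a variance floor for all designs. Section 4 shows that buffered trials reach or nearly reach the floor under rough noise. Section 5 determines how far they fall short under smooth noise. All proofs are in the Supplementary Material below.

## 2 Estimand and designs

### 2.1 Setup

We use the additive model of Watson et al. (2026), with sources spread over the plane at unit density. Outcomes are measured in a compact region $\mathcal D\subset\mathbb R^2$. Write $\mathcal D^R$ for the set of points at distance less than $R$ from $\mathcal D$, and $|\cdot|$ for area.

An allocation is a Borel function $z:\mathbb R^2\to\{0,1\}$. A kernel is an integrable radial function $\phi$ that vanishes beyond the known radius $R$. The spillover exposure and the rollout effect are
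$$
S[\phi](s)=\int\phi(s-t)z(t)\,dt,\qquad \theta=\tau+\int\phi(t)\,dt .
$$

The trialist also chooses an even number $N$ of *plots* $\mu_1,\dots,\mu_N$. A plot is a probability measure on $\mathcal D$, such as the uniform measure on a village or a transect. The observations are
$$
y_i=\int\{\alpha+\tau z+S[\phi]\}\,d\mu_i+\xi(\mu_i)+\varepsilon_i. \tag{1}
$$
The errors $\varepsilon_i$ are independent $N(0,\sigma^2)$. The centred Gaussian field $\xi$ is independent of them and has isotropic spectral density $f$:
$$
\operatorname{Var}\xi(g)=(2\pi)^{-2}\int|\hat g(\omega)|^2f(|\omega|)\,d\omega,\qquad \hat g(\omega)=\int e^{-i\omega\cdot s}g(ds).
$$
Plots must give observations of finite variance. We need the variance formula only for signed measures $g$ of total mass zero, so intrinsic fields are allowed.

The case $\sigma=0$ is called *complete enumeration*. Every weighted contrast of the outcome surface is then available, because it is a multiple of the difference between two plots. Individual variation can still be included as a constant term in $f$, the nugget.

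### 2.2 Conditions

The first condition is assumed throughout.

**Condition 1 (Polynomial spectrum).** The function $f$ is positive, continuous and nonincreasing on $(0,\infty)$, and $\omega^2f(\omega)$ is bounded near zero. For some $\kappa\ge1$, $\omega^{2\kappa}f(\omega)$ is nondecreasing.

The de Wijs field has $f=c/\omega^2$ and $\kappa=1$. It is the continuum limit of the intrinsic conditional autoregression (Besag and Mondal, 2005), and it describes many field trials well (McCullagh and Clifford, 2006). The Matérn field of smoothness $\nu$ has
$$
f(\omega)=c(\lambda^2+\omega^2)^{-\kappa},\qquad \kappa=\nu+1,\quad\lambda>0. \tag{2}
$$
Here $\kappa=1$ is the continuum proper conditional autoregression, and $\kappa=3/2$ is the exponential covariance.

**Condition 2 (Log-convex spectrum).** The function $f$ is bounded, and $\log f(\sqrt u)$ is convex in $u$.

Both conditions hold for any finite sum of Matérn spectra of smoothness at most $\kappa-1$, with or without a nugget. For bounded $f$ we set $f(0)=f(0+)$.

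### 2.3 Buffered designs and the gain

A design is a law for $(z,\mu_1,\dots,\mu_N)$, independent of the noise. It is *buffered* if in each realisation the plots are carried by $T_0\cup T_1$, for compact sets $T_j\subset\mathcal D$ with $z=j$ on $T_j^R$. The mean outcome is then $\alpha$ on $T_0$ and $\alpha+\theta$ on $T_1$, so no kernel has to be fitted.

Define the minimax risk
$$
\mathcal R(\mathcal D)=\inf_{\text{design},\,\hat\theta}\ \sup_{\alpha,\tau,\phi}\ \mathbb E(\hat\theta-\theta)^2,
$$
and let $\mathcal R_{\rm buf}(\mathcal D)$ be the same infimum over buffered designs. Estimators are unrestricted in both. With $\mathcal D_n=[0,n]^2$ and any sequence of even sample sizes, the *gain* from embracing spillover is
$$
\Gamma=\limsup_{n\to\infty}\frac{\mathcal R_{\rm buf}(\mathcal D_n)}{\mathcal R(\mathcal D_n)}\ \ge 1 .
$$

## 3 The variance floor

Let $\mathcal E_R$ be the space of even entire functions $F$ that are real on the real line and satisfy $F(\zeta)=O(e^{R|\operatorname{Im}\zeta|})$. The frequency response $\tau+\hat\phi$, regarded as a function of $|\omega|$, lies in $\mathcal E_R$, and its value at zero is $\theta$. Call $F\in\mathcal E_R$ *admissible* if $F^2\le f$ on $(0,\infty)$, and put
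$$
V=V(R)=\sup\{F(0)^2: F\text{ admissible}\}. \tag{3}
$$

**Theorem 1 (The variance floor).** *Assume Condition 1.*

*(i) (All designs) For every region, every $N$ and every $\sigma$,*
$$
\mathcal R(\mathcal D)\ \ge\ \frac{4\sigma^2}{N}+\frac{4V}{|\mathcal D^R|}.
$$
*This remains true if allocations may take values in $[0,1]$.*

*(ii) (Attainment within $\pi/2$) If $f$ is bounded and $\sigma=0$, then*
$$
\limsup_{n\to\infty}\ |\mathcal D_n|\,\mathcal R(\mathcal D_n)\ \le\ \frac\pi2\cdot4V .
$$

Two features make the floor useful at the design stage. First, any single admissible function certifies a lower bound, with no search over geometries. Second, the bound covers restricted randomisation, varying margins, randomised saturation and control areas beyond the range of the intervention.

The form of (3) reflects the duality for $c$-optimal designs of Elfving (1952), and its link with Chebyshev problems in extrapolation (Hoel and Levine, 1964). Part (ii) obtains binary allocations by taking the sign of a Gaussian process. This rounding device and its constant are known from Goemans and Williamson (1995) and Nesterov (1998), and Borusyak et al. (2026) use the device for spillover designs.

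## 4 Design under rough noise

### 4.1 An optimal buffered trial

The *transect design* on $\mathcal D=[0,2RJ]\times[0,H]$, with $J$ an integer, uses alternating stripes of width $2R$. Stripe $j$ is centred on the line $s_1=2Rj$, for $j=0,\dots,J$, and is treated when $j$ is even. Outcomes are measured only on these centre lines, with half weight on the two outer lines. Each arm is divided into $N/2$ plots of equal weight, and the estimator is the difference in means.

**Theorem 2 (No gain under de Wijs noise).** *If $f=c/\omega^2$ and $\mathcal D=[0,2RJ]\times[0,H]$, then*
$$
\frac{4\sigma^2}{N}+\frac{4cR^2}{|\mathcal D^R|}\ \le\ \mathcal R(\mathcal D)\ \le\ \mathcal R_{\rm buf}(\mathcal D)\ \le\ \frac{4\sigma^2}{N}+\frac{4cR^2}{|\mathcal D|}.
$$
*The transect design satisfies the upper bound. In particular, $\Gamma=1$.*

The two bounds differ only by an edge effect, and the design depends on neither $c$ nor $\sigma$. Curved boundaries and small islands of treatment create mixed exposures that an isotropic model can pool. The theorem shows that no such geometry helps to first order.

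The lower bound comes from the kernel
$$
\phi^*(s)=\frac{1}{2\pi R\sqrt{R^2-|s|^2}}\quad(|s|<R),\qquad \hat\phi^*(\omega)=\frac{\sin R\omega}{R\omega}.
$$
This is, up to scale, the classical propagator of the planar wave equation. Its projection on every line is uniform. De Wijs noise measures information by the squared gradient of the mean surface. Stripes of width $2R$ turn $\phi^*$ into a surface with the same absolute slope everywhere, and no allocation produces a larger mean squared slope.

### 4.2 Nuggets and finite correlation range

**Proposition 3 (Explicit efficiency bounds).** *For all $c,\lambda,\sigma_0,R>0$:*

*(i) (De Wijs with a nugget) if $f=c/\omega^2+\sigma_0^2$ and $\sigma=0$, then $\Gamma\le7/6$;*

*(ii) (Conditional autoregression) if $f=c/(\lambda^2+\omega^2)$, then $\Gamma\le7/6$ for every $\sigma$;*

*(iii) (Exponential covariance) if $f=c(\lambda^2+\omega^2)^{-3/2}$, then $\Gamma\le3/2$ for every $\sigma$.*

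*In each case a buffered design with a difference in means achieves the bound.*

In (i) the transects are widened into bands. In (ii) and (iii) one uses the transect design when $\lambda R$ is below $1.2$ and $1.5$ respectively, and two large separated blocks otherwise.

## 5 Design under smooth noise

### 5.1 A formula for the floor

From here on, $C$ denotes a positive absolute constant that may change between occurrences. For $a>0$ define
$$
B(a)=\exp\Big\{2Ra+\frac2\pi\int_0^{\pi/2}\log f\Big(\frac a{\sin t}\Big)\,dt\Big\}.
$$

**Proposition 4 (The floor up to a constant).** *Under Conditions 1 and 2,*
$$
V\le\inf_{a>0}B(a)\le CV .
$$

The constant does not depend on $f$, $R$ or $\kappa$. The formula describes an experiment that uses only spatial frequencies above $a$. Raising $a$ avoids the noisiest frequencies, while extrapolating back to frequency zero costs the factor $e^{2Ra}$. The result is a uniform bound for a weighted Chebyshev problem, of the kind studied by Widom (1969) and Mhaskar and Saff (1985).

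### 5.2 The gain grows with smoothness

**Theorem 5 (The cost of buffers).** *Let $\sigma=0$.*

*(i) (General upper bound) Under Conditions 1 and 2, $\Gamma\le C\kappa\log(2\kappa)$.*

*(ii) (Matérn upper bound) For the spectrum (2), $\Gamma\le C\kappa$ for all $\lambda$ and $R$. If $\lambda R\ge\kappa$, then $\Gamma\le C$.*

*(iii) (Matérn lower bound) For the spectrum (2) with $\lambda R\le\kappa/4$, $\Gamma\ge\kappa/C$.*

Three consequences follow. First, for bounded smoothness, no choice of range, lengthscale or nugget makes the gain arbitrarily large. Second, no constant works for all smoothness levels. In the usual parametrisation $\lambda=\sqrt{2\nu}/\rho$, the gain at fixed $R$ and $\rho$ is of exact order $\nu$ as $\nu\to\infty$.

Third, the gain requires a finer allocation. The proof of (iii) applies to any design whose treated area is a union of discs of radius $R$ centred in $\mathcal D$, even if outcomes are measured everywhere. Analysing the buffers of such a trial therefore still leaves a loss of order $\kappa$.

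### 5.3 Summary

| Noise | Measurement error | Gain $\Gamma$ |
|---|---|---|
| De Wijs | any $\sigma$ | $1$ |
| De Wijs with a nugget | $\sigma=0$ | $\le7/6$ |
| Conditional autoregression | any $\sigma$ | $\le7/6$ |
| Exponential | any $\sigma$ | $\le3/2$ |
| Matérn, $\lambda R\ge\kappa$ | $\sigma=0$ | $\le C$ |
| Matérn, $\lambda R\le\kappa/4$ | $\sigma=0$ | $\asymp\kappa$ |
| Matérn sums with a nugget | $\sigma=0$ | $\le C\kappa\log(2\kappa)$ |

## 6 Conclusions

When the range is known and the noise is rough, optimising a model-based trial offers little or nothing for the rollout effect, however strong the spillover. When the noise is smooth, it can offer an arbitrarily large factor. The constants in Theorem 5 are not optimised, so that theorem does not quantify the gain at moderate smoothness. We have not determined whether the logarithm in part (i) is necessary.

The results concern one estimand in one period. They do not answer the objections of Watson et al. (2026) that buffered trials give no dose–response curve and no check on the anchor, and they do not cover baseline measurements or a kernel of known parametric shape. The striped designs are systematic, so their precision rests on the noise model. Finally, our constructions assume dense sources and freely placed plots. Sparse or irregular settlements require a separate analysis.

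## Supplementary Material

### S1 Preliminaries

Every $F\in\mathcal E_R$ satisfies $|F(\zeta)|\le\|F\|_\infty e^{R|\operatorname{Im}\zeta|}$ and Bernstein's inequality $\|F'\|_\infty\le R\|F\|_\infty$, with norms on the real line (Boas, 1954).

The inequality $|\operatorname{Im}(\zeta_1^2+\zeta_2^2)^{1/2}|\le|\operatorname{Im}\zeta|$ on $\mathbb C^2$ has two consequences. For real $b$, the function $F(\sqrt{b^2+\omega^2})$ lies in $\mathcal E_R$. Also, by the Paley–Wiener–Schwartz theorem, $F(|\omega|)$ is the transform of a radial distribution supported in the disc of radius $R$.

Let $\chi_r\in\mathcal E_r$ be the transform of a smooth radial probability density supported in the disc of radius $r$. It is rapidly decreasing, and $|\chi_r|\le\chi_r(0)=1$.

If $F$ is admissible for radius $R$ and $0<t<1$, Condition 1 makes $t^\kappa F(t\omega)$ admissible for radius $tR$. Hence
$$
V(R)\le V(R')\le(R'/R)^{2\kappa}V(R)\qquad(R'\ge R). \tag{4}
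$$
Moreover, $t^\kappa F(t\omega)\chi_{(1-t)R}(\omega)$ is admissible for radius $R$ and is the transform of a smooth kernel. So the supremum in (3) can be taken over transforms of smooth kernels.

**Lemma S1 (Periodic weights).** *Let $h_j(s_1)=\sum_kc_{jk}e^{i\eta_ks_1}$ be finitely many square-integrable functions with a common period. Let $Q_j$ be disjoint axis-parallel rectangles with sides of order $n$, whose widths are multiples of the period. Let $\Phi\ge0$ be bounded on $\mathbb R^2$ and continuous at each $(\eta_k,0)$. Then $h=\sum_jh_j\mathbf 1_{Q_j}$ satisfies*
$$
(2\pi)^{-2}\int\Phi|\hat h|^2=\sum_j|Q_j|\sum_k\Phi(\eta_k,0)|c_{jk}|^2+o(n^2).
$$

*Proof.* The functions $|\hat{\mathbf 1}_{Q_j}|^2/(4\pi^2|Q_j|)$ form an approximate identity. So the Fourier multiplier $\Phi^{1/2}$ acts on $e^{i\eta_ks_1}\mathbf 1_{Q_j}$ as the scalar $\Phi(\eta_k,0)^{1/2}$, with $L^2$ error $o(n)$. Orthogonality gives the result for trigonometric polynomials. The general case follows by $L^2$ approximation, since $\Phi$ is bounded. ∎

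**Lemma S2 (A one-kernel bound).** *Let $\phi_0$ be a smooth kernel and $I>0$. Suppose that each realisation of a design admits $x\in L^2(\mathbb R^2)$ such that $S[\phi_0]-\phi_0*x$ is constant on a set carrying all the plots, and*
$$
(2\pi)^{-2}\int\frac{\hat\phi_0^2}{f}\,|\hat x|^2\le I .
$$
*Then every estimator has worst-case risk at least $4\sigma^2/N+\hat\phi_0(0)^2/I$.*

*Proof.* Restrict to kernels $\gamma\phi_0$, and give $\alpha,\tau,\gamma$ independent $N(0,v)$ priors. Given the realised design, this is a Gaussian linear model. As $v\to\infty$, the posterior variance of $\theta$ increases to the smallest variance of a linear unbiased estimator, or to infinity if there is none. By monotone convergence it suffices to bound that variance in each realisation.

Let $\sum b_iy_i$ be unbiased and put $g=\sum b_i\mu_i$. Then
$$
\int dg=0,\qquad\int z\,dg=1,\qquad\int S[\phi_0]\,dg=\hat\phi_0(0).
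$$
The first two equations give $1=\int(z-\frac12)\,dg\le\frac12\sum|b_i|$, so $\sum b_i^2\ge4/N$. The first and third give
$$
\hat\phi_0(0)=\int\phi_0*x\,dg=(2\pi)^{-2}\int\hat\phi_0\,\hat x\,\overline{\hat g}.
$$
By Cauchy–Schwarz, $\hat\phi_0(0)^2\le I\operatorname{Var}\xi(g)$. The variance of the estimator is $\sigma^2\sum b_i^2+\operatorname{Var}\xi(g)$, which proves the claim. ∎

### S2 Proof of Theorem 1

**Part (i).** Take a smooth kernel with $\hat\phi_0^2\le f$, and take $x=(z-\frac12)\mathbf 1_{\mathcal D^R}$. By Plancherel's theorem, Lemma S2 applies with $I=|\mathcal D^R|/4$. Now take the supremum over $\phi_0$. The argument used only $0\le z\le1$.

**Part (ii).** *Step 1: a quadrature formula.* Fix $R'>R$ and $0<\epsilon<1$. For a period $P$, put $\omega_k=2\pi k/P$ and $f_k=f(\omega_k)$ for $k\ge0$. Let $V_P$ be the supremum of $F(0)^2$ over $F\in\mathcal E_{R'}$ with $F(\omega_k)^2\le f_k$ for all $k$.

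When $P>2\pi R'$, Bernstein's inequality gives $\|F\|_\infty\le2f(0)^{1/2}$ for all such $F$. They therefore form a normal family, and every limit as $P\to\infty$ is admissible for radius $R'$. So we can fix $P$ with $V_P\le V(R')+\epsilon$.

For rapidly decreasing $F\in\mathcal E_{R'}$, the sequence $F(\omega_k)f_k^{-1/2}$ tends to zero, because $1/f$ grows at most polynomially. The map from this sequence to $F(0)$ has norm at most $V_P^{1/2}$. The Hahn–Banach theorem in $c_0$ gives numbers $\beta'_k$ with $F(0)=\sum\beta_k'F(\omega_k)$ and $\sum f_k^{1/2}|\beta'_k|\le V_P^{1/2}$.

Apply this identity to $F\chi_{R'-R}$. The rapidly decreasing sequence $\beta_k=\beta_k'\chi_{R'-R}(\omega_k)$ then satisfies
$$
F(0)=\sum_k\beta_kF(\omega_k)\quad\text{for all }F\in\mathcal E_R,\qquad W:=\sum_kf_k^{1/2}|\beta_k|\le V_P^{1/2}. \tag{5}
$$

*Step 2: binary patterns.* For a $P$-periodic function $x$ with values $\pm1$, let $x^{(k)}$ be its Fourier component at frequencies $\pm\omega_k$, and let $e_k(x)$ be the mean square of $x^{(k)}$.

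Let $x$ be the sign of a centred stationary Gaussian process with covariance
$$
\varrho(s)=W^{-1}\sum_kf_k^{1/2}|\beta_k|\cos\omega_ks .
$$
The covariance of $x$ is $(2/\pi)\arcsin\varrho$. The Taylor coefficients of $\arcsin$ are nonnegative, and so are the Fourier coefficients of every power of $\varrho$. Keeping only the linear term gives
$$
\mathbb E\,e_k(x)\ge\frac{2f_k^{1/2}|\beta_k|}{\pi W}.
$$

Let $x_0$ equal $1$ on an interval of length $P/\sqrt2$ and $-1$ on the rest of the period. Then $e_0(x_0)>0$. For $k\ge1$, $e_k(x_0)=8\sin^2(\pi k/\sqrt2)/(\pi k)^2\ge k^{-4}/C$, since $1/\sqrt2$ is a quadratic irrational.

Take independent copies $x_1,\dots,x_J$ of $x$. Put $\pi_0=\epsilon$, $\pi_j=(1-\epsilon)/J$ for $j\ge1$, and $\bar e_k=\sum_j\pi_je_k(x_j)$. The terms $f_k\beta_k^2/\bar e_k$ are dominated by the summable sequence $f_k\beta_k^2/\{\epsilon e_k(x_0)\}$. By the strong law and dominated convergence, we can fix $J$ and the patterns so that
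$$
\sum_k\frac{f_k\beta_k^2}{\bar e_k}\le\frac{\pi W^2}{2(1-\epsilon)}+\epsilon. \tag{6}
$$

*Step 3: the trial.* Stack rectangles $Q_j^+,Q_j^-$, $0\le j\le J$, in $\mathcal D_n$, more than $2R$ apart. Give them widths that are multiples of $P$ and areas $\pi_jA_n/2$, where $A_n\sim n^2$. Within distance $R$ of $Q_j^\pm$, set $z=\{1\pm x_j(s_1)\}/2$. Weight the outcome surface by
$$
g(s)=\pm\frac2{A_n}\sum_k\frac{\beta_k}{\bar e_k}\,x_j^{(k)}(s_1)\quad\text{on }Q_j^\pm .
$$
The series converges uniformly, and $g$ has total mass zero.

With $F=\tau+\hat\phi$, the mean surface on $Q_j^\pm$ is $\alpha+\theta/2\pm\frac12\sum_kF(\omega_k)x_j^{(k)}$. The estimator therefore has mean
$$
\sum_j\pi_j\sum_k\frac{\beta_k}{\bar e_k}F(\omega_k)e_k(x_j)=\sum_k\beta_kF(\omega_k)=\theta
$$
for every kernel, by (5). By Lemma S1 its variance is $(4+o(1))n^{-2}\sum_kf_k\beta_k^2/\bar e_k$. Use (6), let $\epsilon\to0$, and then let $R'\downarrow R$ using (4). ∎

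### S3 Proof of Theorem 2

The function $\sqrt c\,\sin(R\omega)/\omega$ is admissible. So $V\ge cR^2$, and Theorem 1(i) gives the lower bound.

Let $U_j$ be the uniform probability measure on centre line $j$. The transect estimator weights the outcome surface by
$$
g=\frac1J\sum_{j=1}^J(-1)^j(U_j-U_{j-1}).
$$
This has mass $1$ on the treated lines and $-1$ on the control lines, so the estimator is unbiased. Measurement error contributes $4\sigma^2/N$ to its variance.

Let $G=(-1)^j/(JH)$ on the part of $\mathcal D$ between lines $j-1$ and $j$, and let $G=0$ outside $\mathcal D$. Then $g=-\partial_1G$, so
$$
\operatorname{Var}\xi(g)=\frac{c}{(2\pi)^2}\int\frac{\omega_1^2}{|\omega|^2}|\hat G|^2\le c\|G\|_2^2=\frac{4cR^2}{|\mathcal D|},
$$
where $\omega_1$ is the first coordinate of $\omega$. Using the largest such rectangle inside $\mathcal D_n$ gives $\Gamma=1$. ∎

### S4 Proof of Proposition 3

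Say that a buffered design has *rate* $v$ if its difference in means is unbiased, with variance at most $4\sigma^2/N+(4v+o(1))/n^2$ on $\mathcal D_n$. Theorem 1(i) then gives $\Gamma\le\max(1,v/V)$.

**Part (i).** By Cauchy–Schwarz, $\sqrt c\,\sin(R\omega)/\omega+\sigma_0\cos R\omega$ is admissible. Hence $V\ge cR^2(1+y)^2$, where $y=\sigma_0/(R\sqrt c)$.

Use stripes of width $2(R+b)$ and measure on central bands of width $2b$, within a rectangle $Q$ whose vertical sides are centre lines. The difference in means has weight $g=\pm2(R+b)/(b|Q|)$ on the bands. We have $g=-\partial_1G$, where $G=\pm2(R+b)/|Q|$ on the buffers and $G$ is linear across the bands. The bound $\operatorname{Var}\xi(g)\le c\|G\|_2^2+\sigma_0^2\|g\|_2^2$ gives the rate
$$
v=(R+b)\{c(R+b/3)+\sigma_0^2/b\}.
$$
With $b=2yR/3$, this equals $cR^2(1+2y/3)(1+31y/18)$. Finally,
$$
\tfrac76(1+y)^2-(1+2y/3)(1+31y/18)=(y^2-3y+9)/54>0 .
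$$

**Two designs for (ii) and (iii).** By Lemma S1, two equal blocks separated by a buffer have rate $f(0)$. For the transect design, apply Lemma S1 to the square wave $G$ of §S3, with the bounded multiplier $\omega_1^2f(|\omega|)$. The odd harmonic $k$ carries a fraction $8/(\pi k)^2$ of the mean square of $G$. The rate is therefore
$$
v_{\rm tr}=2\sum_{k=1,3,5,\dots}f\Big(\frac{k\pi}{2R}\Big).
$$
Write $y=\lambda R$ and $w=(\lambda^2+\omega^2)^{1/2}$.

**Part (ii).** The function $\sqrt c\,\sin(Rw)/w$ is admissible, so $V\ge f(0)\sin^2y$. The partial fraction expansion of $\tanh$ gives $v_{\rm tr}=f(0)\,y\tanh y$.

The logarithmic derivative of $y\tanh y/\sin^2y$ is $1/y+2/\sinh2y-2\cot y$. It is nonnegative on $(0,1.2]$, because $2/\sinh2y\ge1/y-2y/3$ and $\cot y\le1/y-y/3$. The ratio is thus at most its value at $1.2$, which is below $1.152$.

For $y\ge1.2$, monotonicity of $V$ in $R$ gives $f(0)/V\le1/\sin^2(1.2)<1.152$. Both bounds are below $7/6$.

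**Part (iii).** We use the bound $tJ_1(t)^2<0.681$ for $t>0$, where $J_1$ is the Bessel function. By Sonin's theorem the successive maxima of this function decrease, and the first is $0.6807$ to four places, near $t=2.166$.

It follows that $(cR/0.681)^{1/2}J_1(Rw)/w$ is admissible, so
$$
V\ge f(0)\,yJ_1(y)^2/0.681 .
$$
Since $J_1(1.5)>0.557$, monotonicity in $R$ gives $V>\frac23f(0)$ for $y\ge1.5$.

For $y\le1.5$, the inequality $2J_1(y)/y\ge1-y^2/8$ gives $\frac32V\ge0.55\,cR^3(1-y^2/4)$. Also $v_{\rm tr}=cR^3\Psi(y^2)$, where
$$
\Psi(u)=2\sum_{k=1,3,5,\dots}(u+k^2\pi^2/4)^{-3/2}.
$$
This function is convex, and $\Psi(0)=14\zeta(3)/\pi^3<0.543$. Bounding the terms with $k\ge3$ by their values at zero gives $\Psi(9/4)<0.223$. So $\Psi(u)\le0.55(1-u/4)$ at both ends of $[0,9/4]$, and hence throughout. Thus $v_{\rm tr}\le\frac32V$. ∎

### S5 Proof of Proposition 4

In this section and the next, $\mathbb E_t$ denotes the average over $t$ uniform on $(0,\pi/2)$.

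**The bound $V\le B(a)$.** For $F\in\mathcal E_R$, the function $e^{iR\zeta}F(\sqrt{a^2+\zeta^2})$ is bounded and analytic in the upper half-plane. Its log-modulus at $ia$ is at most the Poisson integral of its boundary log-modulus. Substituting $\zeta=a\cot t$ on the boundary gives
$$
F(0)^2\le B(a)\exp\Big\{\mathbb E_t\log\frac{F^2}{f}\Big(\frac a{\sin t}\Big)\Big\}. \tag{7}
$$
For admissible $F$, the last factor is at most one.

**The reverse bound.** Rescale so that $R=1$. The function $q(u)=-\frac12\log f(\sqrt u)$ is continuous, concave and nondecreasing on $[0,\infty)$. Fix an integer $m\ge1$ and put $U=4m^2$. Among real polynomials of degree at most $m$ with $p(0)=1$, choose $p$ to minimise
$$
M=\max_{[0,U]}e^q|p| .
$$
We claim that
$$
M^{-2}\ge C^{-1}\inf_aB(a). \tag{8}
$$
If $M=e^{q(0)}$, this follows from $B(a)\le e^{2a}f(0)$. Suppose instead that $M>e^{q(0)}$.

*Step 1: alternation.* The function $e^qp$ takes the values $\pm M$ alternately at points $0<u_0<\dots<u_m\le U$. Otherwise, some polynomial $p_1$ of degree less than $m$ would have the sign of $p$ wherever the maximum is attained, and $p-\epsilon up_1$ would improve on $p$ for small $\epsilon$.

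So $p$ has one simple zero in each cell $[u_{j-1},u_j]$, and no other zeros. Beyond its last zero, $e^q|p|$ is strictly increasing. Hence $u_m=U$.

*Step 2: one cell.* We use a concavity argument in the spirit of the Erdős–Turán lemma for weighted interpolation (see Levin and Lubinsky, 2001). Put $\psi=q+\log|p|-\log M\le0$. Consider a cell of length $\Delta$, whose zero $v$ is at distances $d_1,d_2$ from the two ends.

On this cell, $\psi(u)-\log|u-v|$ is concave, with end values $-\log d_1$ and $-\log d_2$. Therefore
$$
\psi(u)\ge\log(|u-v|/\Delta). \tag{9}
$$
At the midpoint, concavity and $\psi\le0$ give $|d_1-d_2|\le2(d_1d_2)^{1/2}$. This implies $|d_1-d_2|\le\Delta/\sqrt2$, and so $d_1,d_2>\Delta/7$.

*Step 3: averaging.* Define a random point $u\in[u_0,U]$ by $1/u=u_0^{-1}\sin^2t+U^{-1}\cos^2t$. Its density is proportional to
$$
u^{-1}\{(u-u_0)(U-u)\}^{-1/2}.
$$
Within $\Delta/14$ of either end of a cell, (9) gives $\psi\ge-\log14$. On the rest of the cell, the density varies by a factor of at most $13^2$, and the integral of $\log(\Delta/|u-v|)$ is at most $2\Delta$. So the conditional mean of $\psi$ on each cell is at least $-C$, and $\mathbb E_t\psi(u)\ge-C$.

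Put $a=\sqrt{u_0}$. The variable $1/u$ has the arcsine law on $[1/U,1/u_0]$. The standard formulae for its logarithmic potential give, for each zero $v$,
$$
\mathbb E_t\log\Big|\frac1u-\frac1v\Big|=\log\frac{u_0^{-1}-U^{-1}}4,\qquad
\mathbb E_t\log\frac1u=2\log\frac{u_0^{-1/2}+U^{-1/2}}2 .
$$
Subtracting,
$$
\mathbb E_t\log|1-u/v|=-\log\frac{2m+a}{2m-a}\le-\frac am .
$$
Summing over the zeros gives $\mathbb E_t\log|p(u)|\le-a$. Hence $\log M\le\mathbb E_tq(u)-a+C$. Since $\sqrt u\le a/\sin t$ and $q$ is nondecreasing, (8) follows.

*Step 4: the limit.* The even polynomial $F_m(\omega)=p(\omega^2)/M$ has degree at most $2m$ and satisfies $F_m(\omega)^2\le f(|\omega|)\le f(0)$ on $[-2m,2m]$. The Bernstein–Walsh inequality gives, for $|\zeta|<2m$,
$$
|F_m(\zeta)|\le f(0)^{1/2}\exp\{2m|\operatorname{Im}\arcsin(\zeta/2m)|\}.
$$
The exponent tends to $|\operatorname{Im}\zeta|$ locally uniformly. So a subsequence of $F_m$ converges to an admissible $F\in\mathcal E_1$, and (8) gives $F(0)^2\ge C^{-1}\inf_aB(a)$. ∎

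### S6 Proof of Theorem 5

**Upper bounds.** Rescale so that $(1+1/\kappa)R=1$. By (4), $V(1)\le e^2V$, where $V=V(R)$. In Steps 1–4, $B$ is computed with radius $1$.

*Step 1: an integral inequality.* For $a>\kappa$, Condition 1 gives
$$
B(\kappa)\le B(a)\,e^{-2(a-\kappa)}(a/\kappa)^{2\kappa}\le B(a).
$$
So Proposition 4 provides $a\in(0,\kappa]$ with $B(a)\le CV$. Apply Jensen's inequality in (7), using $\mathbb E_t\log\cos t=-\log2$, and substitute $\eta=a/\sin t$. For $F\in\mathcal E_1$ we obtain
$$
F(0)^2\le2B(a)\,\mathbb E_t\Big\{\frac{F^2}f\Big(\frac a{\sin t}\Big)\cos t\Big\}\le CV\int_a^\infty\frac{F(\eta)^2}{f(\eta)}\,\frac{a\,d\eta}{\eta^2}. \tag{10}
$$

*Step 2: multipliers.* Put $r=\lceil\kappa\rceil$. Let $\Lambda=er(1+\log r)$ in part (i), and $\Lambda=\kappa$ in part (ii). For each $\eta\ge a$ we construct an entire function $K_\eta$ of exponential type at most $\Lambda/a$ such that
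$$
K_\eta(\eta)=1,\qquad|K_\eta(\omega)|^2\le C\,\frac{f(\eta)}{f(|\omega|)}\quad(\omega\in\mathbb R). \tag{11}
$$
Write $\operatorname{sinc}y=(\sin y)/y$. In part (i), put $\delta=\omega/\eta-1$ and
$$
K_\eta(\omega)=(1+\delta)^r\prod_{j=1}^r\operatorname{sinc}(er\delta/j).
$$
Its type is at most $er(1+\log r)/\eta$. If $|\delta|\le1$, the first $\lfloor r|\delta|\rfloor$ sinc factors each have modulus at most $1/e$. If $|\delta|\ge1$, every sinc factor has modulus at most $1/(e|\delta|)$. In both cases their product has modulus at most $e(1+|\delta|)^{-r}$. Hence $|K_\eta(\omega)|\le e\min(1,|\omega|/\eta)^\kappa$, and Condition 1 gives (11).

In part (ii), put
$$
K_\eta(\omega)=\Big(\frac{\lambda+i\omega}{\lambda+i\eta}\Big)^r\operatorname{sinc}\frac{\omega-\eta}a .
$$
Its type is $1/a$. The fraction in parentheses has modulus $w\le1+|\omega-\eta|/a$. Since $0\le r-\kappa<1$ and $|\operatorname{sinc}y|\le2/(1+|y|)$, we have $|K_\eta|\le2w^\kappa$. This gives (11), because $w^{2\kappa}=f(\eta)/f(|\omega|)$.

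*Step 3: sampling at the harmonics of a stripe pattern.* Put $L=8\Lambda/a$, so that $L\ge8$ and $L\ge1/a$. For odd integers $k$, let $\omega_k=k\pi/L$ and $f_k=f(|\omega_k|)$. For rapidly decreasing $F\in\mathcal E_1$, the function
$$
h(\omega)=F(\omega)K_\eta(\omega)\operatorname{sinc}^2\{L(\omega-\eta)/8\}
$$
is square-integrable and has type at most $1+L/8+L/4\le L/2$. The points $\omega_k$ have spacing $2\pi/L$. The Shannon sampling formula and Cauchy–Schwarz therefore give $|h(\eta)|^2\le\sum_k|h(\omega_k)|^2$. By (11),
$$
\frac{F(\eta)^2}{f(\eta)}\le C\sum_{k\text{ odd}}\frac{F(\omega_k)^2}{f_k}\,(1+L|\omega_k-\eta|)^{-4}.
$$
Since $1/\eta\le L$, we have $\eta^{-2}\le\omega_k^{-2}(1+L|\omega_k-\eta|)^2$. Insert both bounds in (10) and integrate over $\eta$. As $a/(L\omega_k^2)=8\Lambda/(\pi k)^2$ and $F$ is even,
$$
F(0)^2\le C\Lambda V\sum_{k=1,3,5,\dots}\frac{F(\omega_k)^2}{k^2f_k}.
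$$
Represent the functional $F(0)$ by the Riesz theorem in this weighted $\ell^2$ space. Then multiply the coefficients by $\chi_{1-R}(\omega_k)$, as in the derivation of (5). This gives a rapidly decreasing sequence $\beta_k$, indexed by odd $k>0$, with
$$
F(0)=\sum_k\beta_kF(\omega_k)\quad\text{for all }F\in\mathcal E_R,\qquad\sum_kk^2f_k\beta_k^2\le C\Lambda V .
$$

*Step 4: the buffered trial.* Let $G(s)=\sum_k\beta_k\cos\omega_ks$. This function is smooth, and $G(s+L)=-G(s)$. Taking $F(\omega)=\cos\omega s$ shows that $G=1$ on $[-R,R]$. So $G'$ vanishes within distance $R$ of every multiple of $L$.

Treat the stripes $2jL<s_1<(2j+1)L$. On the largest rectangle $Q=[0,2LJ]\times[0,n]$ inside $\mathcal D_n$, with $J$ an integer, use the weight
$$
g(s)=-LG'(s_1)/|Q| .
$$
This design is buffered. The weight has mass $1/J$ on each treated stripe and $-1/J$ on each control stripe, so the estimator is unbiased. By Lemma S1, its variance is
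$$
\frac{\pi^2+o(1)}{2n^2}\sum_kk^2f_k\beta_k^2\le\frac{C\Lambda V}{n^2}
$$
for large $n$. Theorem 1(i) now gives $\Gamma\le C\Lambda$. This proves (i) and the first claim of (ii).

For the second claim of (ii), return to the original radius. The identity $\mathbb E_t\log(1+b^2/\sin^2t)=2\operatorname{arsinh}b$, for $b\ge0$, gives
$$
B(a)=f(0)\exp\{2Ra-2\kappa\operatorname{arsinh}(a/\lambda)\}.
$$
This is at least $f(0)$ when $\lambda R\ge\kappa$. So $f(0)\le CV$ by Proposition 4, and the two-block design of §S4 gives $\Gamma\le C$.

**Lower bound.** *Step 1: low frequencies carry little information.* Let $\phi_0$ be a smooth kernel with $\hat\phi_0^2\le f$. Since $f$ is nonincreasing, $\hat\phi_0(\sqrt{b^2+\omega^2})$ is admissible for every real $b$. Hence $\hat\phi_0^2\le V$ everywhere.

Put $\delta=eR/\kappa$. Proposition 4 gives
$$
V\le B(\kappa/R)\le e^{2\kappa}f(\kappa/R)\le c\,\delta^{2\kappa}.
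$$
As $\delta^2\lambda^2\le e^2/16<1/2$, it follows that
$$
\frac{\hat\phi_0(\omega)^2}{f(\omega)}\le\min\{1,(\tfrac12+\delta^2\omega^2)^\kappa\}\le(\tfrac34)^\kappa+4\min(1,\delta^2\omega^2)\le\frac C\kappa+C\{1-J_0(\delta\omega)\}. \tag{12}
$$
The second inequality follows by separating the cases $\delta^2\omega^2\le1/4$ and $\delta^2\omega^2>1/4$.

*Step 2: buffered allocations have little high-frequency variation.* For a realised buffered design, let $E=T_1^R$. On $T_0\cup T_1$ we have $S[\phi_0]=\phi_0*\mathbf 1_E$.

We use the inequality $|T_1^{tR}|\le t^2|T_1^R|$ for $t\ge1$ (Kneser, 1951). For finite $T_1$, it follows by shrinking each convex Voronoi cell towards its centre. For general $T_1$, take increasing finite subsets with dense union.

The function $J_0(\delta|\omega|)$ is the average of $e^{i\omega\cdot v}$ over the circle $|v|=\delta$. Therefore
$$
\begin{aligned}
(2\pi)^{-2}\int\{1-J_0(\delta|\omega|)\}\,|\hat{\mathbf 1}_E|^2
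&=\operatorname*{ave}_{|v|=\delta}|(E+v)\setminus E|\\
&\le|T_1^{R+\delta}|-|T_1^R|\\
&\le\{(1+e/\kappa)^2-1\}|E|\le C|E|/\kappa .
\end{aligned}
$$

By (12), Lemma S2 applies to every buffered design with $x=\mathbf 1_E$ and $I=C|\mathcal D^R|/\kappa$. Taking the supremum over $\phi_0$ gives
$$
\mathcal R_{\rm buf}(\mathcal D)\ge\frac{\kappa V}{C|\mathcal D^R|}.
$$
Together with Theorem 1(ii), this proves $\Gamma\ge\kappa/C$. ∎

## References

Bailey, R. A. and Druilhet, P. (2004). Optimality of neighbor-balanced designs for total effects. *Ann. Statist.* 32, 1650–1661.

Besag, J. and Mondal, D. (2005). First-order intrinsic autoregressions and the de Wijs process. *Biometrika* 92, 909–920.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 255–262.

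Faridani, S. and Leung, M. P. (2026). Designing spatial treatments. arXiv:2609.08335.

Faridani, S. and Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1115–1145.

Hayes, R. J. and Moulton, L. H. (2009). *Cluster Randomised Trials*. Chapman & Hall/CRC.

Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35, 1553–1560.

Kneser, M. (1951). Über den Rand von Parallelkörpern. *Math. Nachr.* 5, 241–251.

Langton, S. (1990). Avoiding edge effects in agroforestry experiments; the use of neighbour-balanced designs and guard areas. *Agroforestry Systems* 12, 173–185.

Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* 50, 3064–3087.

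Leung, M. P. (2025). Cluster-randomized trials with cross-cluster interference. arXiv:2310.18836.

Levin, E. and Lubinsky, D. S. (2001). *Orthogonal Polynomials for Exponential Weights*. Springer.

McCullagh, P. and Clifford, D. (2006). Evidence for conformal invariance of crop yields. *Proc. R. Soc. A* 462, 2119–2143.

Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1, 71–91.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 141–160.

Watson, S. I., Hancock, P., Fraser-Govil, J., DeWalt, K. and Smith, T. A. (2026). Embracing spillover: spatial effects in experiments. arXiv:2607.06506.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* 3, 127–232.

Williams, R. M. (1952). Experimental designs for serially correlated observations. *Biometrika* 39, 151–167.

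Zheng, W., Ai, M. and Li, K. (2017). Identification of universally optimal circular designs for the interference model. *Ann. Statist.* 45, 1462–1487.

Zhu, J., Li, J., Zhou, H., Lin, Y., Lin, Z. and Shi, C. (2025). Balancing interference and correlation in spatial experimental designs: a causal graph cut approach. *ICML*; arXiv:2505.20130.
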